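\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Corr}{\mathsf{Corr}}
\newcommand{\MMSE}{\mathsf{MMSE}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Short Proofs of Sharp Thresholds for Low-Degree Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sohn and Wein (2025) found the exact signal strength at which low-degree polynomials begin to estimate a planted submatrix, a planted dense subgraph, a Wigner spike, or the communities of a stochastic block model. We give a new proof of their lower bound for the first two models. It is a half-page induction on the number of vertices, using only a change of measure and the Bessel and Cauchy--Schwarz inequalities. It needs no dual certificate, no cumulants and no enumeration of graphs. For the other two models we keep their certificate and replace its two separate analyses by one short argument. We also shorten the proofs of the matching upper bounds, so that all four theorems are proved here in full.
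\end{abstract}

\section{Introduction}

When a structured signal is hidden in a large random matrix or graph, efficient algorithms often seem to need a stronger signal than exhaustive search does. This paper concerns four standard examples, defined formally in Section~\ref{sec:main}.
\begin{itemize}
\item \textbf{Planted Submatrix}: in an $n\times n$ Gaussian matrix, a principal submatrix on about $\rho n$ indices has its mean raised to $\lambda$.
\item \textbf{Planted Dense Subgraph}: in a random graph, about $\rho n$ vertices are joined to each other with increased probability.
\item \textbf{Spiked Wigner Model}: a random matrix of rank at most $m$ is seen through Gaussian noise.
\item \textbf{Stochastic Block Model (SBM)}: the edge probabilities of a sparse graph depend on hidden vertex labels.
\end{itemize}
Schramm and Wein~\cite{SW22} proposed to measure the difficulty of estimating a scalar $x$ from data $Y$ by
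\[
\MMSE_{\le D}:=\inf_{\deg f\le D}\E[(f(Y)-x)^2],
\]
where $f$ ranges over real polynomials. Failure at degrees well above $\log n$ is taken as evidence of computational hardness; see the survey~\cite{Wei25}. Sohn and Wein~\cite{SW25} proved that this quantity has a sharp transition in all four models. The thresholds agree with the message passing threshold for planted submatrix~\cite{HWX18}, the BBP transition~\cite{BBP05}, and the Kesten--Stigum threshold~\cite{DKMZ11}.

Their lower bounds construct a \emph{dual certificate}, indexed by graphs, and bound its norm by counting graphs. This method has been extended to many communities~\cite{CMSW25}, hypergraphs and tensors~\cite{FS26}, and testing between planted models~\cite{SGSW26}. With more elaborate graph expansions, Li~\cite{Li26b} and Fu, Jones, Sohn and Wein~\cite{FJSW26} determine the limiting low-degree error in rank-one models whose prior does not vary with $n$. Two other approaches are known. Almost orthonormal bases~\cite{CGGV25} give direct proofs, but do not appear to reach sharp constants (see the discussion in~\cite{Li26a}). Reductions from testing~\cite{DHSS25,Li26a} reach sharp thresholds, but assume a conjecture.

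\subsection{Our Contributions}

\subsubsection{Example: Planted Submatrix}

Our main contribution is a new proof of the following result. The estimand is the indicator $\theta_1$ that index $1$ is planted, and the best constant estimator has error $\rho-\rho^2$.

\begin{theorem}[See Theorem~\ref{thm:subm}]\label{thm:intro}
In the planted submatrix model, let $\eps\in(0,1)$ and suppose that
\[
\lambda\le(1-\eps)(\rho\sqrt{en})^{-1}\sqrt{1-\rho}\qquad\text{and}\qquad D\le \eps\lambda^{-2}/2 .
\]
Then $\MMSE_{\le D}\ge\rho-e^2\rho^2/(1-\rho)$.
\end{theorem}

For $\rho=o(1)$, applying this with $\eps/2$ gives Theorem~1.1 of~\cite{SW25}. The whole proof is in Section~\ref{sec:planted}. It covers planted dense subgraph at the same time, whereas~\cite{SW25} builds a second certificate for that model.

\subsubsection{Other Models}

The spiked Wigner and SBM lower bounds occupy Sections~5 and~6 of~\cite{SW25}. We prove them together in Section~\ref{sec:centered}. The argument also allows the SBM to have zero connection probabilities, a case left open in~\cite{SW25} (Remark~\ref{rem:zero}).

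\subsubsection{Low-Degree Upper Bounds}

We use the tree estimator of~\cite{SW25} and the self-avoiding walk estimator of Hopkins and Steurer~\cite{HS17}. Only the second moment calculations are ours, and each one handles two models.

\subsection{Proof Techniques}

\subsubsection{Overview of the Proof Strategy}

For planted submatrix we strengthen the claim so that it can be proved by induction. We show that $\E[f\prod_{i\in S}\theta_i]^2\le\tau^{|S|}\,\E[f^2]$ for every small set $S$ and every low-degree $f$. Pick $i\in S$. On the likely event $\theta_i=0$, row $i$ is pure noise, so Bessel's inequality applies to it. Changing $\theta_i$ to $1$ multiplies the law of this row by a likelihood ratio, and expanding the ratio gives quantities of the same form with one vertex fewer.

Up to factors close to $1$, the induction closes if $y=n\lambda^2\tau$ satisfies
\[
n\lambda^2\rho^2\,e^{y}\le y .
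\]
Such a $y$ exists exactly when $n\lambda^2\rho^2\le1/e$, and this is the threshold.

Deleting one vertex is the basic step of the cavity method~\cite{MPV87}, and the map $y\mapsto n\lambda^2\rho^2e^y$ is the state evolution of the algorithms in~\cite{DM15,HWX18}. Conditioning on $\theta_i=0$ was suggested by an identity in~\cite[Section~4.3]{SW25}, which shows that each term of their certificate is supported on the event that its vertices are unplanted.

\subsubsection{Other Models}

The certificate in Section~\ref{sec:centered} is not new. For Gaussian noise it gives the cumulant bound of~\cite{SW22}. For the SBM it is the certificate of~\cite{SW25}, summed over colorings and written as a random variable, as in~\cite{FJSW26}. The notion of a good graph is also from~\cite{SW25}.

The saving comes from cutting each good graph into paths \emph{before} estimating anything. If there are $k$ paths, the recursion for the certificate has at most $k^k$ terms, however long the paths are, and this crude bound suffices. It replaces the inductive estimates in~\cite[Sections~5.2, 6.4 and~6.5]{SW25}. Suppressing vertices of degree two is classical in graph enumeration~\cite{Wri77}, and chains of such vertices are also treated separately in~\cite{Li26b}.

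\subsubsection{Notation}

We write $\theta^S=\prod_{i\in S}\theta_i$. A graph or multigraph $\alpha$ on $[n]$ is identified with its edges. It has $|\alpha|$ edges, and $V(\alpha)$ is the set of their endpoints. A loop adds two to the degree of its vertex. For a symmetric array $X$, put $X^\alpha=\prod_{ij\in\alpha}X_{ij}$, with multiplicity. In a sum over $\beta\subseteq\alpha$, parallel edges of $\alpha$ count as distinct. Asymptotic notation refers to $n\to\infty$.

\section{Main Results}\label{sec:main}

The four theorems below are Theorems~2.2, 2.4, 2.6 and~2.8 of~\cite{SW25}. We assume $\lambda>0$ and $0<\rho<1$ throughout, since otherwise $x$ is constant or independent of $Y$.

\subsection{Correlation}

The results are phrased in terms of
\[
\Corr_{\le D}:=\sup_{\deg f\le D}\frac{\E[x f(Y)]}{\sqrt{\E[f(Y)^2]\,\E[x^2]}} .
\]
Optimizing over scalar multiples of $f$ shows that $\MMSE_{\le D}=(1-\Corr_{\le D}^2)\,\E[x^2]$.

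\subsection{Planted Submatrix}

\begin{definition}
Let $\theta_1,\dots,\theta_n$ be i.i.d.\ $\Ber(\rho)$. Given $\theta$, the entries $Y_{ij}\sim\cN(\lambda\theta_i\theta_j,1)$, $i\le j$, are independent. The estimand is $x=\theta_1$.
\end{definition}

\begin{theorem}\label{thm:subm}
In the planted submatrix model, each fixed $\eps>0$ admits a constant $C=C(\eps)$ with these properties.
\begin{enumerate}
\item[(a)] (Lower Bound) If $\lambda\le(1-\eps)(\rho\sqrt{en})^{-1}\sqrt{1-\rho}$ and $D\le\lambda^{-2}/C$, then
\[\Corr_{\le D}\le C\sqrt{\rho/(1-\rho)}.\]
\item[(b)] (Upper Bound) If $\lambda\ge(1+\eps)(\rho\sqrt{en})^{-1}$, $n\rho=\omega(\log^{12}n)$ and $\rho=o(\log^{-12}n)$, then
\[\Corr_{\le C\log n}=1-o(1).\]
\end{enumerate}
\end{theorem}

\subsection{Planted Dense Subgraph}

\begin{definition}
Let $0<p_0<p_1\le1$, and let $\theta$ be as above. Given $\theta$, the entries $Y_{ij}\sim\Ber(p_{\theta_i\theta_j})$, $i<j$, are independent. The estimand is $x=\theta_1$, and $\lambda:=(p_1-p_0)/\sqrt{p_0(1-p_0)}$.
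\end{definition}

\begin{theorem}\label{thm:pds}
In the planted dense subgraph model:
\begin{enumerate}
\item[(a)] (Lower Bound) The statement of Theorem~\ref{thm:subm}(a) holds.
\item[(b)] (Upper Bound) The statement of Theorem~\ref{thm:subm}(b) holds if also $np_0=\omega(\log^{24}n)$.
\end{enumerate}
\end{theorem}

\subsection{Spiked Wigner Model}

\begin{definition}
Let $U\in\mathbb{R}^{n\times m}$ have i.i.d.\ entries with law $\pi$, of mean $0$ and variance $1$, and let $X=\sqrt{\lambda/n}\,UU^\top$. Given $U$, the entries $Y_{ij}\sim\cN(X_{ij},1)$, $i\le j$, are independent. The estimand is $x=X_{12}$.
\end{definition}

\begin{theorem}\label{thm:wigner}
In the spiked Wigner model:
\begin{enumerate}
\item[(a)] (Lower Bound) Let $c,\nu>0$ satisfy $\E|\pi|^k\le(ck)^{\nu k}$ for all integers $k\ge1$. For some $\delta,C>0$ determined by $c,\nu$, and all $D\le n^\delta$,
\[
\Corr_{\le D}^2\le \frac{Cm}{n}\sum_{t=1}^D\lambda^t .
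\]
\item[(b)] (Upper Bound) Fix $\eta\in(0,1)$ and $K=\E[\pi^4]<\infty$. If $\lambda\ge1+\eta$, $m=o(n)$ and $D\ge(4/\eta)\log(n/m)$, then $\Corr_{\le D}\ge\eta/\sqrt{11K}$ for all large $n$.
\end{enumerate}
\end{theorem}

\paragraph{Discussion.} Part (a) holds for every $\lambda$, including the critical value $1$, and for growing $m$. For $m=1$, fixed $\lambda<1$ and a subgaussian prior,~\cite{FJSW26} extends the failure of weak recovery to all $D=o(n)$. We do not try to optimize $\delta$.

\subsection{Stochastic Block Model}

\begin{definition}
Fix a probability vector $\pi$ on $[q]$ and a symmetric $q\times q$ matrix $Q$, both with positive entries. Assume that $d:=\sum_bQ_{ab}\pi_b$ is the same for all $a$. Let $\theta_1,\dots,\theta_n$ be i.i.d.\ with law $\pi$. Given $\theta$, the entries $Y_{ij}\sim\Ber(Q_{\theta_i\theta_j}/n)$, $i<j$, are independent. The estimand is $x=Q_{\theta_1\theta_2}-d$. List the eigenvalues of the stochastic matrix $T=d^{-1}Q\,\mathrm{diag}(\pi)$ so that $1=\lambda_1\ge|\lambda_2|\ge\dots\ge|\lambda_q|$, and put $\lambda=|\lambda_2|$.
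\end{definition}

\begin{theorem}\label{thm:sbm}
In the SBM, there are $\delta,C,c>0$, determined by $q,\pi,Q$, with these properties.
\begin{enumerate}
\item[(a)] (Lower Bound) For all $D\le n^\delta$,
\[
\Corr_{\le D}^2\le\frac Cn\sum_{t=1}^D(d\lambda^2)^t ,
\]
which is $o(1)$ when $d\lambda^2\le1$.
\item[(b)] (Upper Bound) If $d\lambda^2>1$, then $\Corr_{\le C\log n}\ge c$ for all large $n$.
\end{enumerate}
\end{theorem}

\paragraph{Discussion.} Part (b) goes back to~\cite{AS18,HS17}. As in the theorem of~\cite{SW25}, the parameters $q,\pi,Q$ are fixed. Growing parameters are considered in~\cite[Remark~2.9]{SW25} and~\cite{CMSW25}, and we do not treat them.

\subsection*{Organization}

Sections~\ref{sec:planted} and~\ref{sec:centered} prove the lower bounds and can be read independently. Section~\ref{sec:upper} proves the upper bounds.

\section{Planted Submatrix and Planted Dense Subgraph}\label{sec:planted}

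Here we prove Theorems~\ref{thm:intro}, \ref{thm:subm}(a) and~\ref{thm:pds}(a).

\subsection{A Common Model}

In both models the entries $Y_{ij}=Y_{ji}$ are independent given $\theta$, with law $P_{\theta_i\theta_j}$ for two distributions $P_0,P_1$. We give the graph diagonal entries by the same rule, which only enlarges the class of estimators. Write
\[
\frac{dP_1}{dP_0}=1+\sqrt\chi\,h ,
\]
where $h$ has mean $0$ and variance $1$ under $P_0$. Thus $\chi$ is the $\chi^2$-divergence, which equals $e^{\lambda^2}-1$ for the matrix and $\lambda^2$ for the graph. In both cases $\chi\le e^{\lambda^2}-1$. For $V\subseteq[n]$, let $Y_V=(Y_{ij})_{i,j\in V}$.

\subsection{Removing One Vertex}

\begin{proposition}\label{prop:induction}
Suppose that $\tau>0$ satisfies
\begin{equation}\label{eq:tau}
\frac{\rho^2}{1-\rho}\,(1+\chi)^{D+1}\,e^{n\chi\tau}\le\tau .
\end{equation}
Then for all $S\subseteq V\subseteq[n]$ and every polynomial $f$ in $Y_V$ with $|S|+\deg f\le D+1$,
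\[
\E[\theta^Sf]^2\le\tau^{|S|}\,\E[f^2].
\]
\end{proposition}

\begin{proof}
We use induction on $|V|$. The cases $S=\emptyset$ and $f=0$ are immediate, and the first covers $V=\emptyset$. Otherwise $1\le|S|\le D+1$. Fix $i\in S$, let $W=V\setminus\{i\}$, and let $\E_0$ denote expectation given $\theta_i=0$. Under $\E_0$, the row $(Y_{ij})_{j\in V}$ is i.i.d.\ $P_0$ and independent of $(\theta_W,Y_W)$. The law of $(\theta_W,Y_W)$ does not depend on $\theta_i$.

For $A\subseteq V$, define
\[
h_A=\prod_{j\in A}h(Y_{ij}),\qquad f_A=\E_0[f h_A\mid Y_W].
\]
Since $h$ has mean zero, a monomial of $f$ contributes to $f_A$ only if it contains every $Y_{ij}$ with $j\in A$. So $f_A$ is either zero or a polynomial in $Y_W$ of degree at most $\deg f-|A|$. The $h_A$ are orthonormal under $\E_0$, and Bessel's inequality, applied for each value of $Y_W$, gives
\begin{equation}\label{eq:bessel}
\sum_{A\subseteq V}\E[f_A^2]\le\E_0[f^2]\le\frac{\E[f^2]}{1-\rho}.
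\end{equation}

Given $(\theta_W,Y_W)$, changing $\theta_i$ from $0$ to $1$ multiplies the law of the row by
\[
\big(1+\sqrt\chi\,h(Y_{ii})\big)\prod_{j\in W}\big(1+\sqrt\chi\,\theta_jh(Y_{ij})\big)=\sum_{A\subseteq V}\chi^{|A|/2}\,\theta^{A\setminus\{i\}}h_A .
\]
Since $\theta^S$ vanishes unless $\theta_i=1$, it follows that
\[
\E[\theta^Sf]=\rho\sum_{A\subseteq V}\chi^{|A|/2}\,\E\big[\theta^{(S\cup A)\setminus\{i\}}f_A\big].
\]
In each nonzero term the set has grown by at most $|A|$ and the degree has dropped by at least $|A|$, so the induction hypothesis applies. By Cauchy--Schwarz and~\eqref{eq:bessel},
\[
\E[\theta^Sf]^2\le\frac{\rho^2\,\E[f^2]}{1-\rho}\sum_{A\subseteq V}\chi^{|A|}\tau^{|S\cup A|-1}
=\frac{\rho^2\,\E[f^2]}{1-\rho}\,\tau^{|S|-1}(1+\chi)^{|S|}(1+\chi\tau)^{|V\setminus S|}.
\]
By~\eqref{eq:tau}, this is at most $\tau^{|S|}\,\E[f^2]$.
\end{proof}

\subsection{Putting it Together}

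\begin{proof}[Proof of Theorems~\ref{thm:intro}, \ref{thm:subm}(a) and~\ref{thm:pds}(a)]
We may assume $\eps<1$, and also $D\ge1$ because $\Corr^2_{\le0}=\rho$. Suppose $D\lambda^2\le\eps/2$, and take $\tau=e^{1+\eps}\rho^2/(1-\rho)$. Then $(1+\chi)^{D+1}\le e^{2D\lambda^2}\le e^\eps$. Also $\chi\le\lambda^2e^{\lambda^2}\le\lambda^2e^{\eps}$, so
\[
n\chi\tau\le e^{2\eps}\cdot\frac{en\lambda^2\rho^2}{1-\rho}\le e^{2\eps}(1-\eps)^2\le1 .
\]
Hence~\eqref{eq:tau} holds. Taking $S=\{1\}$ and $V=[n]$ gives $\Corr_{\le D}^2\le\tau/\rho\le e^2\rho/(1-\rho)$. This proves all three statements, with any $C\ge3/\eps$.
\end{proof}

\section{Spiked Wigner and Stochastic Block Model}\label{sec:centered}

Here we prove Theorems~\ref{thm:wigner}(a) and~\ref{thm:sbm}(a).

\subsection{A Common Model}\label{sec:common}

In the Wigner model, let the label $\theta_i$ be row $i$ of $U$. Put $\Lambda=\lambda$, and $R_\ell(a,b)=\langle a,b\rangle$ for all $\ell\ge1$.

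In the SBM, put $\Lambda=d\lambda^2$ and replace $Y_{ij}$ by $(Y_{ij}-d/n)/\sqrt{d/n}$, which does not affect degrees. The matrix $T$ is self-adjoint on $L^2(\pi)$. Let $g_1\equiv1,g_2,\dots,g_q$ be an orthonormal eigenbasis, so that $Q_{ab}/d=\sum_r\lambda_rg_r(a)g_r(b)$. Put
\[
R_\ell(a,b)=\sum_{r\ge2}(\lambda_r/\lambda)^\ell g_r(a)g_r(b).
\]
Since $\sum_rg_r(a)^2=1/\pi_a$, Cauchy--Schwarz gives $|R_\ell|\le1/\pi_{\min}$.

Let $s=\sqrt{\Lambda/n}$. In both models the entries $Y_{ij}$ are independent given $\theta$, with mean $X_{ij}=sR_1(\theta_i,\theta_j)$. Their conditional variance $v_{ij}$ is $1$ in the Wigner model and $d^{-1}Q_{\theta_i\theta_j}(1-Q_{\theta_i\theta_j}/n)$ in the SBM. We rescale the estimand to $x=R_1(\theta_1,\theta_2)$, which does not change $\Corr_{\le D}$.

The coordinates of $\theta_i$ in the first model, and $g_2(\theta_i),\dots,g_q(\theta_i)$ in the second, are centered and orthonormal. This gives two rules.
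\begin{itemize}
\item \emph{Leaf rule.} For $i\ne j$, averaging $X_{ij}$ over $\theta_i$ gives $0$.
\item \emph{Path rule.} If $\gamma$ is a path of length $\ell$ from $i$ to $j$, possibly with $i=j$, then averaging $X^\gamma$ over its interior labels gives $s^\ell R_\ell(\theta_i,\theta_j)$.
\end{itemize}
Until the last step of this section we take $m=1$ in the Wigner model. In the SBM we may assume $n\ge2Q_{\max}$, since smaller $n$ are covered by enlarging $C$.

\subsection{The Certificate}

Let $\alpha,\beta$ range over multigraphs with loops in the Wigner model, and over simple graphs in the SBM. Write $\alpha_{ij}$ for edge multiplicities and $\alpha!=\prod_{i\le j}\alpha_{ij}!$. Let $H_\alpha(Y)=\prod_{i\le j}\mathrm{He}_{\alpha_{ij}}(Y_{ij})$, where $\mathrm{He}_k$ is the monic Hermite polynomial for $\cN(0,1)$. For a simple graph this is just $Y^\alpha$. In both models the $H_\alpha(Y)$ with $|\alpha|\le D$ span the estimators of degree at most $D$. With $Z=Y-X$, we have the standard identities
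\begin{equation}\label{eq:hermite}
H_\alpha(Y)=\sum_{\beta\subseteq\alpha}X^{\alpha\setminus\beta}H_\beta(Z),\qquad
\E[H_\alpha(Z)H_\beta(Z)\mid\theta]=\one_{\alpha=\beta}\,\alpha!\,v^\alpha .
\end{equation}
Put $\mu(\beta,\gamma)=\E[v^\beta X^\gamma]/\E[v^\beta]$. Since $\mu(\alpha,\emptyset)=1$, the equations
\begin{equation}\label{eq:kappa}
\sum_{\beta\subseteq\alpha}\kappa_\beta\,\mu(\beta,\alpha\setminus\beta)=\E[xX^\alpha]
\end{equation}
define numbers $\kappa_\alpha$ recursively. Let $u=\sum_{|\beta|\le D}\kappa_\beta H_\beta(Z)/(\beta!\,\E[v^\beta])$. By~\eqref{eq:hermite}, equation~\eqref{eq:kappa} says that $\E[uH_\alpha(Y)]=\E[xH_\alpha(Y)]$ when $|\alpha|\le D$. So every $f$ of degree at most $D$ satisfies
\begin{equation}\label{eq:dual}
\E[xf]^2=\E[uf]^2\le\E[f^2]\,\E[u^2]\le\E[f^2]\sum_{|\alpha|\le D}\frac{\kappa_\alpha^2}{\E[v^\alpha]} .
\end{equation}

\subsection{Removing ``Bad'' Terms}

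Call $\alpha$ \emph{good} if $1,2\in V(\alpha)$, every component contains $1$ or $2$, and no vertex outside $\{1,2\}$ has degree one. Call it \emph{bad} otherwise.

\begin{lemma}\label{lem:bad}
We have $\kappa_\alpha=0$ for every bad $\alpha$.
\end{lemma}

\begin{proof}
We use induction on $|\alpha|$. If $\alpha$ misses $1$ or $2$, so do its subgraphs, and $\E[xX^\alpha]=0$ by the leaf rule. Then~\eqref{eq:kappa} gives $\kappa_\alpha=0$.

Otherwise, let $\gamma$ be either a component avoiding $\{1,2\}$ or the edge at a leaf outside $\{1,2\}$. Every $\beta\subsetneq\alpha$ containing an edge of $\gamma$ is bad, so it drops out of~\eqref{eq:kappa}. On the right side, and in the terms with $\beta\subseteq\alpha\setminus\gamma$, averaging over the labels of the component or the leaf replaces $X^\gamma$ by the constant $\E[X^\gamma]$. Subtracting $\E[X^\gamma]$ times the equation for $\alpha\setminus\gamma$ leaves $\kappa_\alpha=0$.
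\end{proof}

\subsection{Cutting into Segments}

The \emph{nodes} of a good graph are $1$, $2$ and the vertices of degree at least three. Cutting at the nodes splits the edges into \emph{segments}. These are paths, possibly closed, whose ends are nodes and whose interior vertices are not. Below, $C_0$ and $C_1$ depend only on $c,\nu$ or on $q,\pi,Q$.

\begin{lemma}\label{lem:segments}
Let $1\le k\le t\le n$. There are at most $(k+1)^{2k}\,t^{k-1}\,n^{t-1-(k-1)/3}$ good graphs with $t$ edges and $k$ segments. Each such $\alpha$ satisfies
\[
|\kappa_\alpha|\le k^kM^{k+1}s^t\qquad\text{and}\qquad\E[v^\alpha]\ge C_0^{-k},
\]
where $M=(4ck)^{2\nu}$ in the Wigner model and $M=1/\pi_{\min}$ in the SBM.
\end{lemma}

\begin{proof}
Suppose there are $b$ nodes besides $1$ and $2$. Counting the ends of segments gives $2k\ge3b+2$. So there are at most $k+1$ nodes, and there are $t-k+b\le t-1-(k-1)/3$ vertices besides $1$ and $2$. Number the nodes. The graph is specified by the two ends of each segment, the lengths of all segments but one, and the names in $[n]$ of the vertices. This gives the count.

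Let $\beta,\gamma$ be edge-disjoint unions of segments of $\alpha$, with $j$ segments in $\gamma$. The path rule turns $X^\gamma$ into $s^{|\gamma|}$ times $j$ factors $R_\ell$, and the labels it averages over appear in neither $v^\beta$ nor $x$. Hence
\begin{equation}\label{eq:mu}
|\mu(\beta,\gamma)|\le M^js^{|\gamma|},\qquad|\E[xX^\gamma]|\le M^{j+1}s^{|\gamma|}.
\end{equation}
In the SBM this uses $|R_\ell|\le M$ and $v^\beta\ge0$. In the Wigner model it is H\"older's inequality for a product of at most $2k+2\le4k$ labels, each of $L^{4k}$ norm at most $\sqrt M$.

Unrolling~\eqref{eq:kappa} and using Lemma~\ref{lem:bad},
\[
\kappa_\alpha=\sum_{r\ge1}\ \sum_{\substack{\beta_1\subsetneq\dots\subsetneq\beta_r=\alpha\\ \text{all good}}}(-1)^{r-1}\,\E[xX^{\beta_1}]\prod_{i<r}\mu(\beta_i,\beta_{i+1}\setminus\beta_i).
\]
A good subgraph of $\alpha$ has no leaf inside a segment, so it is a nonempty union of segments. A chain is therefore determined by the step at which each segment enters, and there are at most $k^k$ chains. By~\eqref{eq:mu}, each contributes at most $M^{k+1}s^t$ in absolute value.

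The bound on $\E[v^\alpha]$ needs proof only in the SBM. Deleting one edge from each segment leaves a forest. The product of $Q_{\theta_i\theta_j}/d$ over a forest has mean $1$, as one sees by averaging over leaves in turn. So
\[
\E[v^\alpha]\ge(1-Q_{\max}/n)^n(Q_{\min}/d)^k\ge4^{-Q_{\max}}(Q_{\min}/d)^k. \qedhere
\]
\end{proof}

\subsection{Putting it Together}

\begin{proof}[Proof of Theorems~\ref{thm:wigner}(a) and~\ref{thm:sbm}(a)]
Let $D\le n$. By the two lemmas and $ns^2=\Lambda$, the sum in~\eqref{eq:dual} is at most
\[
\frac1n\sum_{t=1}^D\Lambda^t\ \sum_{k=1}^D(k+1)^{2k}k^{2k}M^{2k+2}C_0^k\left(\frac{D}{n^{1/3}}\right)^{k-1}.
\]
The inner term with $k=1$ is a constant. For $2\le k\le D$, each of $k+1$, $M$ and $C_0$ is at most $D^{O(1)}$, and each exponent is at most $6(k-1)$. So the $k$th term is at most $(D^{C_1}n^{-1/3})^{k-1}$ for some $C_1>0$. Take $\delta=1/(3C_1+3)$. For $2\le D\le n^\delta$ we have $D^{C_1}n^{-1/3}\le1/D\le1/2$, so the inner sum is bounded by a constant $C$. Thus
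\[
\E[xf]^2\le\Delta\,\E[f^2],\qquad\text{where }\Delta=\frac Cn\sum_{t=1}^D\Lambda^t .
\]
This proves the SBM bound, since $\E[x^2]\ge1$ there, and the Wigner bound for $m=1$.

For general $m$, we have $x=\sum_{r\le m}U_{1r}U_{2r}$ and $\E[x^2]=m$. Given all columns of $U$ except column $r$, the estimator $f$ is a polynomial of degree at most $D$ in a rank-one observation. The case $m=1$ and Jensen's inequality give $|\E[U_{1r}U_{2r}f]|\le\sqrt{\Delta\,\E[f^2]}$. Summing over $r$ yields $\Corr_{\le D}^2\le m\Delta$.
\end{proof}

\begin{remark}\label{rem:zero}
Theorem~\ref{thm:sbm}(a) remains true if $Q$ has zero entries and $d>0$. Keep only the graphs with $\E[v^\alpha]>0$. This family is closed under taking subgraphs, and any other graph almost surely does not occur in the observation. So the retained $Y^\alpha$ still span all estimators, and only the bound $\E[v^\alpha]\ge C_0^{-k}$ needs a new proof.

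Averaging $\prod_{ij\in\alpha}Q_{\theta_i\theta_j}/d$ over the interior labels gives one factor $(T^\ell)_{ab}/\pi_b$ per segment. The nonzero entries of all the powers $T^\ell$ are bounded below by some $c'>0$. Indeed, $T$ is a finite reversible chain, so along each parity of $\ell$ an entry either vanishes identically or has a positive limit. Some labeling of the nodes makes all $k$ factors nonzero, and so $\E[v^\alpha]\ge4^{-Q_{\max}}\pi_{\min}^{k+1}(c')^k$.
\end{remark}

\section{Upper Bounds}\label{sec:upper}

\subsection{Planted Submatrix and Planted Dense Subgraph}

\begin{proof}[Proof of Theorems~\ref{thm:subm}(b) and~\ref{thm:pds}(b)]
In the graph model, replace each entry $y$ by $(y-p_0)/\sqrt{p_0(1-p_0)}$. In both models, given $\theta$, an entry with an unplanted endpoint now has mean $0$ and second moment $1$. Any other entry has mean $\lambda$ and second moment at most $w\lambda^2$, where
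\[
w=1+\lambda^{-2}+\lambda^{-1}p_0^{-1/2}
\]
and the last term is omitted for the matrix. (In the graph model, such an entry has variance at most $p_1/p_0\le1+\lambda p_0^{-1/2}$.) The hypotheses give
\begin{equation}\label{eq:w}
\frac{w}{n\rho}\le\frac1{n\rho}+e\rho+\sqrt{\frac e{np_0}}=o(\log^{-12}n).
\end{equation}

Let $k=\lceil\log n/\log(1+\eps)\rceil$ and $D=2k$. Let $\cT$ be the set of trees with vertices in $[n]$, rooted at $1$, in which deleting the root leaves exactly two \emph{branches} of $k$ vertices each. There are $k^{k-1}$ rooted trees on $k$ given vertices (Cayley's formula), so Stirling's formula gives
\[
|\cT|=\frac12\binom{n-1}k\binom{n-1-k}kk^{2k-2}=\Theta\big((en)^D/D^3\big).
\]
Take $f=\sum_{\alpha\in\cT}Y^\alpha$. Then $\E[\theta_1f]=|\cT|\lambda^D\rho^{D+1}$, so it suffices to prove $\E[f^2]\le(1+o(1))N$, where $N=|\cT|^2\lambda^{2D}\rho^{2D+1}$.

Split each $\E[Y^\alpha Y^\beta]$ according to the set $I$ of unplanted vertices in $V(\alpha)\cup V(\beta)$. The term for $I$ vanishes unless every edge of $\alpha\cup\beta$ touching $I$ belongs to both trees. Consider only such triples $(\alpha,\beta,I)$; all vertices of $I$ are then shared. Let $J$ be the set of shared vertices outside $I\cup\{1\}$, and put $i=|I\setminus\{1\}|$ and $j=|J|$. Each tree has $a=D-i-j$ private vertices.

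\medskip\noindent\emph{The size of one term.}
There are $2D+1-2i-j-\one_{1\in I}$ planted vertices. The conditional expectation of $Y^\alpha Y^\beta$ is $\lambda^{2D}$ times one factor per common edge. That factor is $\lambda^{-2}$ if the edge touches $I$, and at most $w$ otherwise. Charge it to the endpoint farther from the root in $\alpha$. Each vertex of $I\setminus\{1\}$ is charged $\lambda^{-2}$. Each vertex of $J$ is charged at most once, and $w\ge\max\{1,\lambda^{-2}\}$. So the term is at most
\begin{equation}\label{eq:term}
\lambda^{2D}\rho^{2D+1}\cdot\rho^{-\one_{1\in I}}(\lambda\rho)^{-2i}(w/\rho)^j .
\end{equation}
For each vertex of $J$ whose parent in $\alpha$ lies in $I$, one factor $w$ may be replaced by $\lambda^{-2}$.

\medskip\noindent\emph{The number of terms.}
Fix $i$, $j$ and whether $1\in I$. Choose $I\setminus\{1\}$, $J$ and the two private sets. Then choose
\begin{itemize}
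\item the parent in $\alpha$ of each vertex of $I\setminus\{1\}$, which is a shared vertex;
\item the parents in $\alpha$ and in $\beta$ of each vertex of $J$;
\item the parent of each private vertex, which lies outside $I$.
\end{itemize}
This determines $\alpha$. It also determines $\beta$, whose edges touching $I$ are those of $\alpha$. Using $y^r/r!\le e^y$, the number of triples is at most
\[
\frac{n^i(i+j+1)^i}{i!}\,(nD^2)^j\left(\frac{n^a(a+j+1)^a}{a!}\right)^2\le e^3(en)^{2D-i}\left(\frac{eD^2}n\right)^j .
\]
By~\eqref{eq:term} and~\eqref{eq:w}, these triples contribute at most
\begin{equation}\label{eq:class}
O(ND^6)\,\rho^{-\one_{1\in I}}(1+\eps)^{-2i}\zeta^j,\qquad\text{where }\zeta=\frac{eD^2w}{n\rho}=o(D^{-10}).
\end{equation}

\medskip\noindent\emph{Summation.}
The triples with $I=J=\emptyset$ contribute at most $N$, by~\eqref{eq:term}. For the rest, we sum the geometric series~\eqref{eq:class} in three cases.
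\begin{itemize}
\item $i\ge k$. Since $(1+\eps)^{-2k}\le n^{-2}$, the total is $O(ND^6\rho^{-1}n^{-2})=o(N)$.
\item $i<k$ and $1\notin I$. A branch of $\alpha$ that meets $I$ but not $J$ lies entirely in $I$, which $i<k$ rules out. So $j\ge1$, and the total is $O(ND^6\zeta)=o(N)$.
\item $i<k$ and $1\in I$. Each branch of $\alpha$ has a vertex outside $I$. One nearest the root has its parent in $I$, and hence lies in $J$. So two factors $\zeta$ may be replaced by $eD^2\lambda^{-2}/(n\rho)\le e^2D^2\rho$. The total is $O(ND^{10}\rho)=o(N)$. \qedhere
\end{itemize}
\end{proof}

\subsection{Spiked Wigner and Stochastic Block Model}

\begin{proof}[Proof of Theorems~\ref{thm:wigner}(b) and~\ref{thm:sbm}(b)]
We use the notation of Section~\ref{sec:common}, with general $m$. In both models $\Lambda\ge1+\eta$ for a fixed $\eta\in(0,1)$. Let $B=Km$ in the Wigner model and $B=\pi_{\min}^{-2}$ in the SBM, so that $B=o(n)$. Let $t$ be the least odd integer with $t\ge(3/\eta)\log(n/B)$. For large $n$, this is within the degree allowed by either theorem.

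Let $f=\sum_\alpha Y^\alpha$, summed over the $N=(1-o(1))n^{t-1}$ self-avoiding paths of length $t$ from $1$ to $2$. By the path rule,
\[
\E[xf]=Ns^t\Gamma,\qquad\text{where }\Gamma=\E[R_1(\theta_1,\theta_2)R_t(\theta_1,\theta_2)].
\]
In the Wigner model $\Gamma=\E[x^2]=m$. In the SBM, $\E[x^2]\le q$, and $\Gamma=\sum_{r\ge2}(\lambda_r/\lambda)^{t+1}\ge1$ because $t$ is odd.

\medskip\noindent\emph{The size of one term.}
Suppose that paths $\alpha,\beta$ have $\ell$ common edges. Their common vertices and edges form $r+1$ disjoint subpaths, possibly single vertices, which we call \emph{blocks}. Here $r=0$ exactly when $\alpha=\beta$. Each path consists of the blocks and $r$ gaps, and the interior vertices of the gaps are private. Applying the path rule to the gaps,
\[
\E[Y^\alpha Y^\beta]=s^{2(t-\ell)}\,\E[GF_\alpha F_\beta],\qquad G=\prod_{ij\in\alpha\cap\beta}\E[Y_{ij}^2\mid\theta]\ge0 ,
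\]
where $F_\alpha$ has one factor $R_{|\gamma|}(\theta_i,\theta_j)$ for each gap $\gamma$ of $\alpha$ with ends $i,j$. We claim that
\begin{equation}\label{eq:gaps}
\E[GF_\alpha^2]\le B^r(1+Bs^2)^\ell .
\end{equation}
By symmetry and Cauchy--Schwarz, the same bound then holds for $\E[GF_\alpha F_\beta]$.

In the SBM, $F_\alpha^2\le B^r$. Also $\E[G]\le1$, because $\alpha\cap\beta$ is a forest and $\E[Y_{ij}^2\mid\theta_i]=1-d/n$. This gives~\eqref{eq:gaps}.

In the Wigner model, expand $G=\prod(1+s^2\langle\theta_i,\theta_j\rangle^2)$. Apart from its power of $s$, each term of $GF_\alpha^2$ is a product of $\langle\theta_i,\theta_j\rangle^2$ along vertex-disjoint paths. We have $\E[\theta_i\theta_i^\top]=I_m$ and $\E[\|\theta_i\|^2\theta_i\theta_i^\top]=(K+m-1)I_m$. Averaging from one end, a path with $p\ge1$ factors therefore has expectation $m(K+m-1)^{p-1}\le B^p$. This gives~\eqref{eq:gaps} again.

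\medskip\noindent\emph{The number of terms.}
Fix $\alpha$, $\ell$ and $r\ge1$. To specify $\beta$, choose the length of the first block, in at most $\ell+1$ ways. For each of the $r-1$ middle blocks, choose its first vertex, last vertex and position in $\beta$, in at most $t^3$ ways. The last block is then determined by $\ell$. Finally, choose the $t-\ell-r$ private vertices in order. So there are at most $(\ell+1)t^{3(r-1)}n^{t-\ell-r}$ choices.

\medskip\noindent\emph{Summation.}
Put $z=(1+Bs^2)/\Lambda=1/\Lambda+B/n$. For large $n$ we have $z\le1-\eta/3$, and hence $z^t\le B/n$. Also $Bt^3/n=o(1)$. Therefore
\[
\E[f^2]\le N\Lambda^t\Bigg[z^t+\frac Bn\sum_{\ell\ge0}(\ell+1)z^\ell\sum_{r\ge1}\Big(\frac{Bt^3}n\Big)^{r-1}\Bigg]\le(10+o(1))\,\frac{N\Lambda^tB}{n\eta^2}.
\]
It follows that $\Corr_{\le t}^2\ge\eta^2\Gamma^2/(11B\,\E[x^2])$ for large $n$. This equals $\eta^2/(11K)$ in the Wigner model and is at least $\eta^2\pi_{\min}^2/(11q)$ in the SBM.
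\end{proof}

\begin{thebibliography}{CMSW25}
\bibitem[AS18]{AS18} E.~Abbe and C.~Sandon. Proof of the achievability conjectures for the general stochastic block model. \emph{Comm. Pure Appl. Math.} 71, 2018.
\bibitem[BBP05]{BBP05} J.~Baik, G.~Ben Arous and S.~P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 2005.
\bibitem[CGGV25]{CGGV25} A.~Carpentier, S.~M.~Giancola, C.~Giraud and N.~Verzelen. Low-degree lower bounds via almost orthonormal bases. arXiv:2509.09353.
\bibitem[CMSW25]{CMSW25} B.~Chin, E.~Mossel, Y.~Sohn and A.~S.~Wein. Stochastic block models with many communities and the Kesten--Stigum bound. arXiv:2503.03047.
\bibitem[DHSS25]{DHSS25} J.~Ding, Y.~Hua, L.~Slot and D.~Steurer. Low degree conjecture implies sharp computational thresholds in stochastic block model. arXiv:2502.15024.
\bibitem[DKMZ11]{DKMZ11} A.~Decelle, F.~Krzakala, C.~Moore and L.~Zdeborov\'a. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. \emph{Phys. Rev. E} 84, 2011.
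\bibitem[DM15]{DM15} Y.~Deshpande and A.~Montanari. Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time. \emph{Found. Comput. Math.} 15, 2015.
\bibitem[FJSW26]{FJSW26} D.~Fu, C.~Jones, Y.~Sohn and A.~S.~Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.
\bibitem[FS26]{FS26} D.~Fu and Y.~Sohn. Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113.
\bibitem[HS17]{HS17} S.~B.~Hopkins and D.~Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. \emph{FOCS}, 2017.
\bibitem[HWX18]{HWX18} B.~Hajek, Y.~Wu and J.~Xu. Submatrix localization via message passing. \emph{J. Mach. Learn. Res.} 18, 2018.
\bibitem[Li26a]{Li26a} Z.~Li. Algorithmic contiguity from low-degree heuristic II: predicting detection-recovery gaps. arXiv:2604.17410.
\bibitem[Li26b]{Li26b} Z.~Li. Almost sharp equivalence between approximate message passing and low-degree polynomials. arXiv:2609.06988.
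\bibitem[MPV87]{MPV87} M.~M\'ezard, G.~Parisi and M.~A.~Virasoro. \emph{Spin Glass Theory and Beyond}. World Scientific, 1987.
\bibitem[SGSW26]{SGSW26} A.~Skeja, D.~Guti\'errez Espinoza, F.~Skerman and A.~S.~Wein. Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266.
\bibitem[SW22]{SW22} T.~Schramm and A.~S.~Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.} 50, 2022.
\bibitem[SW25]{SW25} Y.~Sohn and A.~S.~Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.
\bibitem[Wei25]{Wei25} A.~S.~Wein. Computational complexity of statistics: new insights from low-degree polynomials. arXiv:2506.10748.
\bibitem[Wri77]{Wri77} E.~M.~Wright. The number of connected sparsely edged graphs. \emph{J. Graph Theory} 1, 1977.
\end{thebibliography}

\end{document}
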